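# Symbolic Functional Decomposition: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional decomposition asks whether a Boolean function can be assembled by a given circuit from functions in a given class. Functional reconfiguration also requires the function at every gate to have an ordered binary decision diagram (OBDD) of width at most $w$. De Oliveira Oliveira and Van den Broeck proved that both problems are solvable in fixed-parameter linear time when the target is given by an OBDD $D$ and the class by a second-order finite automaton $\mathcal A$. For circuits with $k$ inputs and $m$ gates (NOT and binary AND and OR), their bound for reconfiguration is $2^{O(mw^2\log w)}\cdot|\mathcal A|^k\cdot|D|$. Their proof rests on the theorem that OBDD canonization is recognized by a small automaton.

We give a short, self-contained proof that does not use this theorem. The algorithm is a single graph search. At each gate it records which triples of states are reached by a common prefix, and it discards any record with more than $w^2$ triples. The bounds for decomposition follow. A brief additional argument removes the factor $\log w$ from the exponent.

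## 1 Introduction

A complicated function is easier to understand, and to implement, once it has been written as a combination $g(f_1,\dots,f_k)$ of simple ones. De Oliveira Oliveira and Van den Broeck [1] turned the search for such an expression into a parameterized problem. The target function is given by an OBDD and the combining rule $g$ by a circuit. The admissible factors are described by a second-order finite automaton, which reads an OBDD one layer at a time [2]. They also introduced a reconfiguration variant, in which the intermediate functions of the circuit must have small width.

Their algorithms rely on Theorem 9 of [2], according to which an automaton with $2^{O(w\log w)}$ states can check that one OBDD of width $w$ is the canonical form of another. From it they derive automata for equivalence, intersection, union and complement, and they combine these using tensor products, selections and projections. In this work we show that the canonization theorem and the relations built on it can be replaced by one counting observation.

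### 1.1 Our Results

The basic problem of [1] is the following.

> **Problem name:** FunctionalDecomposition
>
> **Given:** An OBDD $D$ of length $n$, a circuit $C$ with $k$ inputs and $m$ gates, and a second-order finite automaton $\mathcal A$ over layers of width $p$.
>
> **Parameters:** $k$, $p$, $m$, $|\mathcal A|$.
>
> **Question:** Does $\mathcal A$ accept OBDDs $D_1,\dots,D_k$ of length $n$ with $f_D=F_C(f_{D_1},\dots,f_{D_k})$?

Here $f_D$ and $F_C$ are the functions computed by $D$ and $C$, and $|\mathcal A|$ counts states and transitions.

We reprove the main technical theorem of [1], that the reconfiguration variant with width bound $w$ is solvable in time $2^{O(mw^2\log w)}\cdot|\mathcal A|^k\cdot|D|$ (Theorem 4.2). We deduce that, for $p\ge2$, FunctionalDecomposition is solvable in time
$$2^{p^{O(k)}}\cdot|\mathcal A|^k\cdot|D|+O(2^km)$$
(Theorem 4.4), which yields the decomposition bounds of [1]. The case $p=1$ is trivial.

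As in [1], we guess one OBDD per gate, layer by layer. To check a gate, we run its OBDD alongside those of its two arguments on all prefixes at once, and remember the set of state triples reached. There are $2^{w^3}$ sets of triples, which is too many. However, if the gate's OBDD is minimal, then the first two entries of a triple determine the third. Sets of at most $w^2$ triples therefore suffice, and there are only $2^{O(w^2\log w)}$ of those. The algorithm never has to verify minimality, which is used only to show that some correct guess survives.

This proof occupies Sections 5.1 and 5.2. Section 5.3, on which nothing else depends, lowers the exponent to $O(mw^2)$.

## 2 Preliminaries

### 2.1 Basics

Write $[\![w]\!]=\{0,\dots,w-1\}$ and $\mathrm{sg}(q)=\min\{q,1\}$. The empty string is $\lambda$. Boolean operations and inequalities between functions are taken pointwise. Running times refer to a unit-cost random access machine.

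Finite automata may be nondeterministic. An automaton $\mathcal A$ with state set $Q$ and transition set $\Delta$ has language $\mathcal L(\mathcal A)$ and size $|\mathcal A|=|Q|+|\Delta|$. The size measure is left implicit in [1]. The one defined in [2] is at least as large as ours, so our bounds hold for it too.

### 2.2 Boolean Circuits

A circuit $C$ is a list of gates $g_1,\dots,g_m$. The first $k\ge1$ gates are the inputs. Each later gate is the NOT of an earlier gate, or the AND or OR of two earlier gates. Every gate except the output $g_m$ feeds a later gate. Hence a circuit of depth $d$ satisfies $k\le2^d$ and $d<m<2^{d+1}$.

For $j>k$ we write
$$g_j=g_{l(j)}\circ_j g_{r(j)},$$
where for a NOT gate $l(j)=r(j)$ and $a\circ_j b=\neg a$. The function computed at $g_j$ is $F_j:\{0,1\}^k\to\{0,1\}$, and $F_C=F_m$.

## 3 Automata and Function Classes

### 3.1 Ordered Binary Decision Diagrams

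A *$w$-layer* is a map $B:[\![w]\!]\times\{0,1\}\to[\![w]\!]$. A *$w$-OBDD* of length $n\ge1$ is a word $D=B_1\cdots B_n$ of $w$-layers. The state $D[x]$ reached by a binary string $x$ of length at most $n$ is given by
$$D[\lambda]=0,\qquad D[xa]=B_{|x|+1}(D[x],a).$$
The diagram computes the function $f_D(x)=\mathrm{sg}(D[x])$ on $\{0,1\}^n$.

*Level* $i$ of $D$ consists of the states $D[x]$ with $|x|=i$. The *width* of $D$ is the largest size of a level. The *size* $|D|$ is the sum of the sizes of the levels, so $|D|>n$. An input OBDD is given by its levels and their outgoing edges, and may have any width.

In [1], layers are defined on reachable states only. Filling the missing entries with $0$, or erasing the unreachable ones, converts between the two conventions without changing the function. Filling with $0$ also lets us regard a $p$-layer as a $w$-layer when $p\le w$.

For $f:\{0,1\}^n\to\{0,1\}$ and $x\in\{0,1\}^i$, the *residual* $f|_x$ is the function $y\mapsto f(xy)$ on $\{0,1\}^{n-i}$. Let
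$$\mathrm w(f)=\max_{0\le i\le n}\bigl|\{f|_x: x\in\{0,1\}^i\}\bigr|.$$
At each level of any OBDD $D$, the state $D[x]$ determines $f_D|_x$, which we call the residual of that state. So every OBDD for $f$ has width at least $\mathrm w(f)$.

The *canonical OBDD* $\mathsf{Can}(f)$ attains this width. Its states at level $i$ are the residuals $f|_x$ with $|x|=i$, and the bit $a$ leads from $h$ to $h|_a$. At level $n$ the residuals are constants, and we name them by their values. At every other level we name them $0,1,\dots$ in the lexicographic order of their truth tables. Thus $\mathsf{Can}(f)$ is a $w$-OBDD whenever $w\ge\max\{2,\mathrm w(f)\}$. It is computed by the usual bottom-up reduction [6, 7], which we include for completeness.

**Proposition 3.1.** *Given an OBDD $D$ and $w\ge2$, one can in time $O(w^2|D|)$ either construct $\mathsf{Can}(f_D)$ as a $w$-OBDD or conclude that $\mathrm w(f_D)>w$.*

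*Proof.* Going from level $n$ to level $0$, label each state with the name of its residual. At level $n$ the label of $q$ is $\mathrm{sg}(q)$. At an earlier level, the truth table of a state is the concatenation of those of its two successors. Its label is therefore the rank of its pair of successor labels among the distinct pairs on that level, and the sorted list of these pairs is the required layer.

Stop if some level has more than $w$ distinct pairs. Until then all pairs lie in $[\![w]\!]^2$, so bucket sorting handles a level with $t$ states in time $O(t+w^2)$. ∎

### 3.2 Second-Order Finite Automata

A *second-order finite automaton* is a finite automaton $\mathcal A$ whose letters are $p$-layers. It represents the function class $\{f_E:E\in\mathcal L(\mathcal A)\}$. The alphabet used in [1] also contains relations that are not partial maps. These occur in no OBDD, so transitions reading them can be deleted.

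## 4 Functional Reconfiguration

Since $\mathrm w(f)$ is the minimum width of an OBDD for $f$, the complexity measure of [1] takes the following form.

**Definition 4.1 (Reconfiguration width).** For a circuit $C$ and functions $f_1,\dots,f_k:\{0,1\}^n\to\{0,1\}$, let
$$\mathbf w(C,f_1,\dots,f_k)=\max_{1\le j\le m}\mathrm w\bigl(F_j(f_1,\dots,f_k)\bigr).$$

> **Problem name:** FunctionalReconfiguration
>
> **Given:** An instance of FunctionalDecomposition and an integer $w>p\ge1$.
>
> **Parameters:** $k$, $w$, $m$, $|\mathcal A|$.
>
> **Question:** Does the instance have a solution $D_1,\dots,D_k$ with $\mathbf w(C,f_{D_1},\dots,f_{D_k})\le w$?

The next theorem is proved in Section 5.

**Theorem 4.2 ([1]).** *There is an algorithm for FunctionalReconfiguration with running time*
$$2^{O(mw^2\log w)}\cdot|\mathcal A|^k\cdot|D|.$$

To pass to decomposition, we need a value of $w$ that excludes no solution. An induction on depth gives $p^{2^d}$ in [1]. Taking the product of all $k$ factors at once is shorter and never gives a larger value.

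**Lemma 4.3.** *If $D_1,\dots,D_k$ are $p$-OBDDs of the same length, then $\mathbf w(C,f_{D_1},\dots,f_{D_k})\le p^k$.*

*Proof.* We have $F_j(f_{D_1},\dots,f_{D_k})|_x=F_j(f_{D_1}|_x,\dots,f_{D_k}|_x)$. For fixed $|x|$, each of the $k$ arguments on the right takes at most $p$ values. ∎

**Theorem 4.4.** *For $p\ge2$, there is an algorithm for FunctionalDecomposition with running time*
$$2^{p^{O(k)}}\cdot|\mathcal A|^k\cdot|D|+O(2^km).$$
*In particular, it meets the three bounds of [1]:*

1. $2^{p^{O(2^d)}}\cdot|\mathcal A|^k\cdot|D|$, *where $d$ is the depth of $C$;*
2. $2^{p^{O(2^m)}}\cdot|\mathcal A|^k\cdot|D|$;
3. $2^{p^{2^{O(2^k/k)}}}\cdot|\mathcal A|^k\cdot|D|$, *for $m=O(2^k/k)$.*

*Proof.* Compute the truth table of $F_C$ in time $O(2^km)$. Replace $C$ by the disjunction of its minterms, or by $\neg g_1\wedge g_1\wedge\dots\wedge g_k$ if there are none. The new circuit has $m'=O(k2^k)$ gates. By Lemma 4.3, we may apply Theorem 4.2 to it with $w=p^k+1$. Since $m'w^2\log w\le p^{O(k)}$, the running time is as stated.

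Items 1 and 2 follow from $k\le2^d$ and $d<m<2^{d+1}$. Item 3 follows from $k\le2^{2^k/k}$ and the bound on $m$. ∎

The bound $m=O(2^k/k)$ is also how item 3 is obtained in [1]. Some bound on $m$ is needed there, because the circuit has to be read.

When $p=1$, every factor is the zero function. It then suffices to check that $\mathcal A$ accepts a word of length $n$ and that $f_D$ is the constant $F_C(0,\dots,0)$. This takes time $O(m+|\mathcal A|\cdot|D|)$.

## 5 Proof of Theorem 4.2

First apply Proposition 3.1 to $D$. If $\mathrm w(f_D)>w$, the output gate cannot meet the width bound, and we reject. Otherwise we obtain the $w$-OBDD $\mathsf{Can}(f_D)$. We may assume $m>k$: otherwise $m=k=1$, and we append the gate $g_1\wedge g_1$.

### 5.1 Traces

An *assignment* is a tuple $(D_1,\dots,D_m)$ of $w$-OBDDs of length $n$, one per gate, such that
$$D_1,\dots,D_k\in\mathcal L(\mathcal A)\qquad\text{and}\qquad D_m=\mathsf{Can}(f_D).$$
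For $j>k$ and $0\le i\le n$, its *trace* at gate $j$ and level $i$ is
$$R_{j,i}=\bigl\{(D_{l(j)}[x],\,D_{r(j)}[x],\,D_j[x]) : x\in\{0,1\}^i\bigr\}\subseteq[\![w]\!]^3 .$$

Traces can be computed one layer at a time. We have $R_{j,0}=\{(0,0,0)\}$. If $B_1,\dots,B_m$ are the $i$-th layers of $D_1,\dots,D_m$, then $R_{j,i}$ is obtained from $R_{j,i-1}$ by the update
$$R\;\longmapsto\;\bigl\{(B_{l(j)}(u,a),\,B_{r(j)}(v,a),\,B_j(s,a)) : (u,v,s)\in R,\ a\in\{0,1\}\bigr\}.\tag{1}$$

Call a set $R\subseteq[\![w]\!]^3$ *small* if $|R|\le w^2$. Say that $R$ *respects gate $j$* if $\mathrm{sg}(s)=\mathrm{sg}(u)\circ_j\mathrm{sg}(v)$ for all $(u,v,s)\in R$.

**Lemma 5.1.** *A tuple $(D_1,\dots,D_k)$ solves the reconfiguration instance if and only if it extends to an assignment in which*

- *(a) $R_{j,n}$ respects gate $j$ for every $j>k$, and*
- *(b) every trace is small.*

*Proof.* Condition (a) says exactly that
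$$f_{D_j}=f_{D_{l(j)}}\circ_j f_{D_{r(j)}}\qquad\text{for all } j>k.\tag{2}$$
If an assignment satisfies (2), then by induction on $j$ the $w$-OBDD $D_j$ computes $F_j(f_{D_1},\dots,f_{D_k})$. So the reconfiguration width is at most $w$, and the output gate computes $f_{D_m}=f_D$.

Conversely, given a solution, put $D_j=\mathsf{Can}(F_j(f_{D_1},\dots,f_{D_k}))$ for $j>k$. These are $w$-OBDDs and $D_m=\mathsf{Can}(f_D)$, so we have an assignment, and it satisfies (2). For (b), let $(u,v,s)\in R_{j,i}$ be reached by the prefix $x$. By (2),
$$f_{D_j}|_x=f_{D_{l(j)}}|_x\circ_j f_{D_{r(j)}}|_x .$$
The right side is determined by $u$ and $v$. The left side determines $s$, because $D_j$ is canonical. Hence $R_{j,i}$ contains at most one triple for each pair $(u,v)$. ∎

### 5.2 Main Development

A *configuration* is a tuple $(q_1,\dots,q_k,R_{k+1},\dots,R_m)$ of $k$ states of $\mathcal A$ and $m-k$ small sets. We build a directed graph on $n+1$ copies of the set of configurations, numbered $0,\dots,n$.

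To find the edges from copy $i-1$ to copy $i$, go through all choices of

- transitions $(q_j,B_j,q'_j)$ of $\mathcal A$, for $j=1,\dots,k$;
- $w$-layers $B_{k+1},\dots,B_m$, where $B_m$ is the $i$-th layer of $\mathsf{Can}(f_D)$;
- small sets $R_{k+1},\dots,R_m$.

Let $R'_j$ be the result of applying (1) to $R_j$. If every $R'_j$ is small, add an edge labelled $(B_1,\dots,B_m)$ from $(q_1,\dots,q_k,R_{k+1},\dots,R_m)$ to $(q'_1,\dots,q'_k,R'_{k+1},\dots,R'_m)$.

A *source* is a configuration in copy $0$ in which every $q_j$ is initial and every $R_j$ is $\{(0,0,0)\}$. A *target* is a configuration in copy $n$ in which every $q_j$ is final and every $R_j$ respects gate $j$. The algorithm accepts if some path leads from a source to a target.

*Correctness.* The labels on such a path spell $w$-OBDDs $D_1,\dots,D_m$ with $D_m=\mathsf{Can}(f_D)$. The states along the path form accepting runs of $\mathcal A$ on $D_1,\dots,D_k$, and by (1) the sets along the path are the traces. So the path gives an assignment satisfying (a) and (b). Conversely, the traces of such an assignment, together with accepting runs on $D_1,\dots,D_k$, form a path from a source to a target. By Lemma 5.1, the algorithm is correct.

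*Running time.* Encode a small set as the sorted list of its triples, padded with blanks to length $w^2$. There are $N=(w^3+1)^{w^2}$ possible codes, and there are $w^{2w}$ layers. Each copy thus fits in an array of length $|Q|^kN^m$. The edges entering it come from at most $|\Delta|^kw^{2wm}N^m$ choices, each handled in time $(mw)^{O(1)}$. Building and searching the graph takes time
$$(mw)^{O(1)}\cdot(w^{2w}N)^m\cdot|\mathcal A|^k\cdot n.\tag{3}$$
Since $N=2^{O(w^2\log w)}$ and $n<|D|$, this proves Theorem 4.2. ∎

The proof is unchanged if each factor has its own automaton. Moreover, keeping only the first $k$ entries of each label turns the graph into a finite automaton that accepts exactly the solutions. This recovers the regularity statement from which the theorem is derived in [1].

### 5.3 Removing the Logarithm

So far, $\circ_j$ could have been any binary Boolean operation. For AND, OR and NOT, the traces that we need have shorter codes.

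**Theorem 5.2.** *For circuits as in Section 2.2, there is an algorithm for FunctionalReconfiguration with running time $2^{O(mw^2)}\cdot|\mathcal A|^k\cdot|D|$.*

*Proof.* For $R\subseteq[\![w]\!]^3$, let $R^{12},R^{13},R^{23}$ be its projections to pairs of coordinates, and put
$$T(u,v)=\{t:(u,t)\in R^{13}\text{ and }(v,t)\in R^{23}\}.$$
Note that $s\in T(u,v)$ whenever $(u,v,s)\in R$. Call $R$ *extremal* if
$$R=\{(u,v,\max T(u,v)):(u,v)\in R^{12}\},$$
or if the same holds with $\min$ in place of $\max$. An extremal set is determined by its three projections and one bit, so it has a code of $3w^2+1$ bits. Testing extremality, encoding and decoding take time $w^{O(1)}$.

We claim that every trace $R=R_{j,i}$ of the assignment constructed in Lemma 5.1 is extremal. Let $(u,v,s)\in R$ and $t\in T(u,v)$. Let $\alpha$ be the residual of $u$ in $D_{l(j)}$, let $\beta$ be that of $v$ in $D_{r(j)}$, and let $\sigma,\tau$ be those of $s,t$ in $D_j$.

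Suppose $g_j$ is an AND gate. Some prefix reaches both $u$ and $t$, and $f_{D_j}\le f_{D_{l(j)}}$, so $\tau\le\alpha$. Likewise $\tau\le\beta$, and hence $\tau\le\alpha\wedge\beta=\sigma$. The states of $D_j$ are named in the lexicographic order of truth tables, which extends the pointwise order. Therefore $t\le s$, and so $s=\max T(u,v)$.

For an OR gate the inequalities are reversed, and $s=\min T(u,v)$. For a NOT gate, $\tau=\neg\alpha=\sigma$, so $T(u,v)=\{s\}$. This proves the claim.

The "if" direction of Lemma 5.1 did not use (b). The lemma and the algorithm therefore remain correct with "extremal" in place of "small". Now (3) holds with $N=2^{3w^2+1}$. ∎

## 6 Applications

Both applications in [1] follow from Theorem 4.4, by the reductions used there.

### 6.1 Generalized Juntas

In GeneralizedJunta the circuit is not given. One asks whether some circuit with $k$ inputs and at most $m$ gates yields a positive instance of FunctionalDecomposition.

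**Corollary 6.1.** *For $p\ge2$, GeneralizedJunta is decidable in time $2^{p^{O(k)}}\cdot|\mathcal A|^k\cdot|D|$.*

*Proof.* Every function of $k$ bits has a circuit with $O(k2^k)$ gates. So it suffices to try the circuits with at most $\min\{m,O(k2^k)\}$ gates. There are at most $2^{2^{O(k)}}$ of them, and we apply Theorem 4.4 to each. ∎

### 6.2 OBDD Factorization

**Corollary 6.2.** *Given an OBDD $D$ and integers $k\ge1$ and $w\ge3$, one can decide in time $2^{w^{O(k)}}\cdot|D|$ whether $f_D$ is a conjunction of $k$ functions with OBDDs of width less than $w$.*

*Proof.* Apply Theorem 4.4 with $p=w-1$, a tree of AND gates, and the one-state automaton that accepts all words of $p$-layers. This automaton has size $1+p^{2p}$. ∎

## 7 Conclusion and Related Work

We have derived the algorithmic results of de Oliveira Oliveira and Van den Broeck [1] from one lemma on traces and one graph search. The problems, Theorem 4.2 and the plan of guessing an OBDD for every gate are theirs. The sharper dependence on $k$ in Theorem 4.4 comes from the classical product construction in Lemma 4.3, and could equally be combined with their proof.

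The tools we use are standard. Canonical OBDDs and their bottom-up computation go back to Nerode [5], Bryant [6] and Revuz [7]. The update (1) is the subset construction that eliminates a quantifier, here "for all $x$", in an automatic structure [8]. First-order methods of this kind were applied to layered decision diagrams by de Melo and de Oliveira Oliveira [3]. Kuske [4] used automatic structures to simplify the closure and decidability proofs for second-order automata, and his work is the closest to ours in spirit. Applied directly to a gate, the subset construction gives $2^{w^3}$ states, which falls short of Theorem 4.2.

The gap is closed by the fact that the states of two automata determine the state of the minimal automaton for their Boolean combination. This fact is also classical. It underlies Bryant's *apply* operation [6], and Gaži and Rovan state it for intersection decompositions of deterministic automata [9, Theorem 3.4]. Our contribution is to use it to prune the subset construction, so that canonical forms never have to be recognized by an automaton. We are not aware of an earlier source for the bound in Theorem 5.2.
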